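\documentclass[aps,prb,amsmath,amssymb,amsfonts]{revtex4}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimal degree of size-independent polynomial parameterizations\\ of nonlinear sigma-models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Dyson--Maleev parameterization gives the sigma-models of classes A, C and B/D a cubic $Q$ matrix and a flat measure. We determine how far these two properties extend in the ten symmetry classes. We consider all parameterizations by power series in matrix fields whose coefficients do not depend on the matrix size, without traces or auxiliary fields. Finitely many vertices force such a series to be a polynomial. Its least possible degree is three in classes A, C and B/D, and every cubic solution is of the Dyson--Maleev form. In the orthogonal and symplectic classes the least degree is five: we construct a quintic parameterization and exclude all lower degrees. In these two classes the Jacobian of a polynomial parameterization is never unity, even in the replica limit. In the remaining five classes the number of vertices is always infinite.
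\end{abstract}

\maketitle

\section{Introduction}

\subsection{Sigma-models with finitely many vertices}

Diffusion and localization in disordered systems are described by nonlinear sigma-models for a matrix field $Q$ with $Q^2=1$. There are ten families of target spaces, one for each symmetry class \cite{Zirnbauer,EM}. Perturbation theory starts by expressing $Q$ through unconstrained fields. This step usually turns the gradient term $\tr(\nabla Q)^2$ into an infinite series of vertices.

An exception is the Dyson--Maleev (DM) parameterization \cite{DM},
\be
Q=\begin{pmatrix}1-b\bar b/2 & b-b\bar bb/4\\ \bar b&-1+\bar bb/2\end{pmatrix},
\label{DM}
\ee
which has a quartic action and unit Jacobian. It was applied to the unitary class A in Refs.~\onlinecite{GRS,IS06}. Ivanov and Skvortsov \cite{IS} studied it systematically and extended it to classes C and B/D by taking $b$ and $\bar b$ symmetric or antisymmetric. M\"uller-Hill \cite{MH} proved the corresponding integral identities for ordinary symmetric spaces in all three classes.

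Ivanov and Skvortsov expected that no such parameterization exists in the orthogonal (AI) and symplectic (AII) classes, and they did not find one in the chiral unitary class (AIII). We know of no proof of impossibility, and of no lower bound on the degree. Other polynomial formulations of sigma-models enlarge the set of fields. Examples are the first-order form of the principal chiral model \cite{PCM} and the Gross--Neveu form of Grassmannian models \cite{Bykov}. (The orthogonal and symplectic Grassmannians of Ref.~\onlinecite{Bykov} consist of isotropic subspaces and are not the targets of classes AI and AII.)

\subsection{Size-independent parameterizations}

The formula (\ref{DM}) can be used with replicas and in the Keldysh technique because it is the same for matrices of every size. We take this property as the definition.

Fix $m\ge1$ and regard $Q$ as a $2m\times2m$ array of $n\times n$ blocks. Put $N=mn$. The linear constraints involve the adjoint $M^*=\eta^{-1}M^T\eta$, where $\eta=\pm\eta^T$ is a real orthogonal matrix acting on the block index. Table~\ref{table} lists the complexified targets for fermionic replicas. In the first five classes we expand around $\Lambda=\diag(1_N,-1_N)$, whose two blocks are the retarded and advanced sectors. In the last five,
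\be
Q=\begin{pmatrix}0&q\\q^{-1}&0\end{pmatrix},
\label{chiral}
\ee
and we expand around $q=1$. The target $\mathcal M$ always means the connected component of the expansion point.

\begin{table}[h]
\caption{The ten classes and the least degree of a polynomial parameterization, minimized over $m$.}
\label{table}
\begin{ruledtabular}
\begin{tabular}{lllcc}
Class & Target & Constraint & Sign in $\eta^T=\pm\eta$ & Least degree\\ \hline
A & $GL(2N)/GL(N)\times GL(N)$ & & & 3\\
C & $Sp(2N)/GL(N)$ & $Q^*=-Q$ & $-$ & 3\\
B/D & $O(2N)/GL(N)$ & $Q^*=-Q$ & $+$ & 3\\
AI & $Sp(2N)/Sp(N)\times Sp(N)$ & $Q^*=Q$ & $-$ & 5\\
AII & $O(2N)/O(N)\times O(N)$ & $Q^*=Q$ & $+$ & 5\\
AIII & $GL(N)$ & & & none\\
BDI & $GL(N)/Sp(N)$ & $q^*=q$ & $-$ & none\\
CII & $GL(N)/O(N)$ & $q^*=q$ & $+$ & none\\
CI & $Sp(N)$ & $q^*q=1$ & $-$ & none\\
DIII & $O(N)$ & $q^*q=1$ & $+$ & none
\end{tabular}
\end{ruledtabular}
\end{table}

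The fields are finitely many complex $n\times n$ matrices $x_j$ with $x_j^T=\epsilon_jx_j$, $\epsilon_j=\pm1$. An unconstrained matrix counts as two fields, so formulas with transposed matrices are included. A {\em parameterization} is a formal series
\be
Q(x)=\sum_w Q_w\otimes w(x)
\label{series}
\ee
over words $w$ in the fields, with complex $2m\times2m$ coefficients $Q_w$ independent of $n$. Its constant term is the expansion point. For every $n$ we require that the series satisfies the constraints, and that its linear term maps the space of fields bijectively onto the tangent space.

We impose no further symmetry and allow any number $m$ of blocks. The definition does not cover formulas containing traces, auxiliary fields, or formulas valid for only one size.

We say that the action has {\em order at most $\nu$} if, for all $n$, the metric $\tr(\delta Q)^2$ has no terms of total degree above $\nu$ in $x$ and $\delta x$. We denote by $J_n(x)$ the density of the invariant measure relative to the flat one, normalized by $J_n(0)=1$.

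\subsection{Results}

All three theorems concern parameterizations in the sense of Eq.~(\ref{series}).

\begin{theorem}
\label{T1}
If the action has order at most $\nu$, then $Q$ is a polynomial of degree at most $\nu-1$. The least degree of a polynomial parameterization, over all $m$, is three in classes A, C and B/D, and five in classes AI and AII. Degree five is attained with $m=4$ and an action of order at most eight. Classes AIII, BDI, CII, CI and DIII have no polynomial parameterization.
\end{theorem}

\begin{theorem}
\label{T2}
If a parameterization has degree at most three, then $Q$ or $Q^T$ is conjugate by a constant matrix to the DM matrix (\ref{DM}), with $b$ and $\bar b$ of degree one in the fields (constant terms are allowed).
\end{theorem}

\begin{theorem}
\label{T3}
For a polynomial parameterization of class AI or AII, there are no $n$-independent series $f$ and $h$ in the fields such that, for all $n$,
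\be
\ln J_n(x)=n\tr f(x)+\tr h(x).
\label{single}
\ee
\end{theorem}

A Jacobian that is unity in the replica limit has the form (\ref{single}) with $h=0$. Thus a finite number of vertices and a unit Jacobian can be combined precisely in classes A, C and B/D. This proves the expectation of Ref.~\onlinecite{IS} for all parameterizations (\ref{series}). A finite number of vertices alone, however, is available in all three Wigner--Dyson classes. That suffices for perturbation theory in dimensional regularization, where the Jacobian is multiplied by $\delta(0)=0$ in the exponent.

In Sec.~\ref{S:poly} we reduce the problem to polynomials and treat the last five classes. The quintic parameterization is constructed in Sec.~\ref{S:quintic}. The lower bounds are proved in Secs.~\ref{S:cubic} and \ref{S:quartic}, using a standard property of free algebras due to Cohn \cite{Cohn}, which we recall in the Appendix. The Jacobian is treated in Sec.~\ref{S:jac}. The block-matrix argument of Secs.~\ref{S:poly} and \ref{S:jac} is adapted from free analysis, where it gives Pascoe's theorem that a free map with everywhere nonsingular derivative is injective \cite{Pascoe,HKM}.

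\section{Finite number of vertices: reduction to polynomials}
\label{S:poly}

\subsection{From the metric to the $Q$ matrix}

Take two sets of fields $x$ and $y$ of size $n$. Consider the following point of size $2n$ and variation at that point:
\be
z=\begin{pmatrix}x&0\\0&y\end{pmatrix},\qquad
\delta z=[\rho,z]=\begin{pmatrix}0&y-x\\y-x&0\end{pmatrix},\qquad
\rho=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\label{dz}
\ee
Each $\delta z_j$ has the required symmetry. Since the commutator obeys the Leibniz rule,
\be
\delta Q=[\rho,Q(z)]=\begin{pmatrix}0&Q(y)-Q(x)\\Q(y)-Q(x)&0\end{pmatrix},
\qquad
\tr(\delta Q)^2=8N-4\tr Q(x)Q(y).
\label{chord}
\ee
Let $Q^{(i)}$ be the part of $Q$ of degree $i$. If the action has order at most $\nu$, then
\be
\tr Q^{(i)}(x)Q^{(j)}(y)=0\qquad\text{for } i+j>\nu .
\label{orth}
\ee

Fix $n$, and let $\mathcal V$ be the span of all values of all $Q^{(j)}$ with $j\ge1$. A linear function vanishes on $\mathcal V$ exactly when its Taylor series on $\mathcal M$ at the expansion point is constant, that is, when it is constant on $\mathcal M$. Hence $\mathcal V$ is spanned by the differences of points of $\mathcal M$.

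Hermitian conjugation preserves the constraints and the expansion point, so it preserves $\mathcal M$ and $\mathcal V$. For $i\ge\nu$, Eq.~(\ref{orth}) makes $Q^{(i)}(x)$ orthogonal to $\mathcal V$, and in particular to its own Hermitian conjugate. Therefore $Q^{(i)}(x)=0$.

A polynomial in the fields that vanishes for all $n$ has zero coefficients (see the Appendix). This proves the first statement of Theorem~\ref{T1}. It also shows that the constraints on a polynomial $Q$ hold in the free algebra $R$ generated by the letters $x_j$. Transposition acts on $R$ by reversing words and sending $x_j$ to $\epsilon_jx_j$.

\subsection{Chiral classes and classes CI and DIII}

Suppose that the matrix (\ref{chiral}) is polynomial, with $q=1+\sum_jq_j\otimes x_j+\dots$. The identity $qq^{-1}=1$ holds over $R$, so we may replace all the letters by arbitrary complex numbers. Then $\det q$ is a polynomial without zeros and must be constant. It follows that $\tr q_j=0$ for every $j$.

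The linear term of $q$ therefore has zero partial trace over the block index. But the tangent space contains $1_m\otimes a$, with $a=1$ in the chiral classes and with any antisymmetric $a$ in classes CI and DIII. For $n\ge2$ the linear term is thus not surjective, a contradiction.

\section{Upper bound: quintic parameterization of the orthogonal and symplectic classes}
\label{S:quintic}

Let $m=4$, and put $\epsilon=-1$ for class AI and $\epsilon=1$ for class AII. Define
\be
\eta=\begin{pmatrix}\eta_0&0\\0&-\eta_0\end{pmatrix},\qquad
\eta_0=\begin{pmatrix}0&1_2\\ \epsilon1_2&0\end{pmatrix},\qquad
\gamma=\diag(2,3,\tfrac12,\tfrac13).
\ee
Within one sector the adjoint is taken with $\eta_0$, so that $\gamma^*=\gamma^{-1}$. The fields are:
\begin{itemize}
\item an antisymmetric $4n\times4n$ matrix $\alpha$;
\item an antisymmetric $4n\times4n$ matrix $\beta$ whose four diagonal $n\times n$ blocks vanish;
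\item four symmetric $n\times n$ matrices $s_1,\dots,s_4$.
\end{itemize}
We arrange the last four in the matrix
\be
S=\begin{pmatrix}
s_1&s_1&-s_2&s_2\\
s_3&s_3&-s_4&s_4\\
-\epsilon s_3&-\epsilon s_3&\epsilon s_4&-\epsilon s_4\\
s_1&s_1&-s_2&s_2
\end{pmatrix}.
\ee
In the block index, the columns of $S$ lie in the span of $(1,0,0,1)$ and $(0,1,-\epsilon,0)$. Its rows lie in the span of $(1,1,0,0)$ and $(0,0,-1,1)$. The form $\eta_0$ vanishes on each of these two planes. Hence $u=S\eta_0$, whose adjoint is $u^*=\epsilon S^T\eta_0$, satisfies $u^*u=uu^*=0$.

Now put
\be
T_1=\begin{pmatrix}1\\1\end{pmatrix}\alpha\eta_0\begin{pmatrix}1&-1\end{pmatrix},\qquad
T_2=\begin{pmatrix}1\\ \gamma\end{pmatrix}\beta\eta_0\begin{pmatrix}1&-\gamma^{-1}\end{pmatrix},\qquad
U=\begin{pmatrix}0&-u^*\\u&0\end{pmatrix}.
\ee
The quintic parameterization is
\be
Q=(1+T_2)(1+T_1)(\Lambda+U)(1-T_1)(1-T_2).
\label{quintic}
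\ee

We first check the constraints. By construction $T_1^2=T_2^2=U^2=0$ and $\Lambda U=-U\Lambda$, so $Q^2=1$. The adjoint of a matrix in the retarded-advanced space is
\[
\begin{pmatrix}a&b\\c&d\end{pmatrix}^*=\begin{pmatrix}a^*&-c^*\\-b^*&d^*\end{pmatrix}.
\]
Since $\alpha\eta_0$ and $\beta\eta_0$ change sign under the adjoint, we find $T_i^*=-T_i$ and $U^*=U$. Thus $Q^*=Q$.

Next we check the linear term. A tangent vector at $\Lambda$ is determined by its lower left block, which is an arbitrary $4n\times4n$ matrix. For (\ref{quintic}) this block is $\Xi\eta_0$, where
\be
\Xi=2\alpha+2\gamma\beta+S .
\ee
The antisymmetric parts of the diagonal blocks $\Xi_{aa}$ determine $\alpha_{aa}$. Their symmetric parts are $s_1$, $s_3$, $\epsilon s_4$ and $s_2$, and they determine $S$. For $a<b$ the remaining equations are
\be
(\Xi-S)_{ab}=2\alpha_{ab}+2\gamma_a\beta_{ab},\qquad
-\left[(\Xi-S)_{ba}\right]^T=2\alpha_{ab}+2\gamma_b\beta_{ab}.
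\ee
They have a unique solution because $\gamma_a\ne\gamma_b$. The linear term is therefore bijective for every $n$.

The gradient term takes the form
\be
\tr(\nabla Q)^2=\tr\big(\nabla U+[\mathcal A,\Lambda+U]\big)^2,\qquad
\mathcal A=\nabla T_1+(1-T_1)(\nabla T_2)(1+T_1),
\label{action}
\ee
and has order at most eight. Frequency and source terms linear in $Q$ have order at most five.

\section{Lower bound: uniqueness of the cubic parameterization}
\label{S:cubic}

\subsection{Factorization of the projector}

Let $Q$ be a polynomial parameterization in one of the first five classes. Its linear term is $\sum_jQ_j\otimes x_j$. In classes C, B/D, AI and AII, each $Q_j$ is even or odd under the adjoint, depending on $\epsilon_j$. Bijectivity for all $n$ is then equivalent to the $Q_j$ being a basis of the $2m\times2m$ matrices that anticommute with $\Lambda$. In class A, the coefficients of the symmetric fields already form such a basis.

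In all five classes, the projector $P=(1+Q)/2$ therefore has the form
\be
P=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\begin{pmatrix}0&X\\Y&0\end{pmatrix}+\text{higher terms},
\label{P}
\ee
where the $2m^2$ entries of $X$ and $Y$ are linearly independent linear forms in the letters. In this section and the next, matrices have entries in $R$. We call a matrix {\em affine} if its degree is at most one.

We use two properties of $R$. The first is the {\em coefficient rule}: if $M$ and $M'$ are homogeneous, the coefficients of $MM'$ are the individual products $M_uM'_v$. It holds because a word has a unique splitting into pieces of given lengths. The second is proved in the Appendix.

\begin{lemma}
\label{L:basis}
There is a factorization $P=EF$ with $FE=1_m$, such that the columns $e_i$ of $E$ satisfy
\be
\deg\sum_ie_ir_i=\max_i\,(\deg e_i+\deg r_i)\qquad\text{for all } r_i\in R .
\label{degree}
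\ee
\end{lemma}

Here $\deg0=-\infty$. The rows $f_i$ of $F$ are nonzero, and
\be
Pe_i=e_i,\qquad f_iP=f_i,\qquad \deg e_i+\deg f_i\le\deg Q .
\label{sum}
\ee
Everything said about $P$ applies also to $1-P=E'F'$, with the two sectors interchanged.

\subsection{Affine rows and columns}

The following restriction is the source of both lower bounds.

\begin{lemma}
\label{L:affine}
Let $e$ be a nonzero affine column with $Pe=e$. Then the span of the coefficients of its linear part projects onto the advanced sector; in particular, $e$ is not constant. The same holds for a nonzero affine row $f$ with $fP=f$. For any such $e$ and $f$, the product $fe$ is not constant.
\end{lemma}

{\em Proof.} Orders zero and one of $Pe=e$ give
\[
e=\begin{pmatrix}v\\0\end{pmatrix}+\begin{pmatrix}l\\Yv\end{pmatrix},
\]
with $v$ constant and $l$ homogeneous of degree one. If $v=0$, order two gives $Yl=0$. The coefficients of $Y$ span all $m\times m$ matrices, so then $l=0$ and $e=0$. Thus $v\ne0$, and the $m$ entries of $Yv$ are linearly independent. This is the first claim. In the same way, $f=(w,0)+(l',wX)$ with $w\ne0$.

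Suppose that $fe$ is constant. By the coefficient rule, the coefficient spans of the two linear parts annihilate each other. Each has dimension at least $m$, hence exactly $m$, and is a graph over the advanced sector. So $l=\Gamma Yv$ and $l'=wX\Gamma'$, with constant matrices satisfying $\Gamma'\Gamma=-1$.

The linear term of $fe$ is now $w\Gamma Yv+wX\Gamma'v$. Its first summand is nonzero because $\Gamma$ is invertible. The second cannot cancel it, because the entries of $X$ and $Y$ are independent. This is a contradiction. $\square$

\subsection{Proof of Theorem \ref{T2}}

Let $\deg Q\le3$. By Lemma~\ref{L:affine} and Eq.~(\ref{sum}), all $e_i$ and $f_i$ have degree one or two. If $\deg e_i=1$ and $\deg e_j=2$, then $f_j$ is affine and $f_je_i=0$, contrary to the lemma. So either $E$ is affine, or all its columns are quadratic and $F$ is affine. Transposition preserves the form (\ref{P}) and exchanges these two cases. We may therefore assume that $P=EF$ with $FE=1$ and $E$ affine. By the same argument, $E'$ or $F'$ is affine.

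Multiply $E$ and $E'$ on the right by constant matrices so that $g=(E,E')$ has constant term $1$. The off-diagonal blocks of its linear part $g_1$ are $-X$ and $Y$. The rows of $F$ and $F'$ form a polynomial inverse of $g$.

Suppose that $E'$ is affine, so that $g=1+g_1$. Replace the letters by complex numbers. Since $1+tg_1$ is invertible for every $t$, the values of $g_1$ form a linear space of nilpotent matrices. Its dimension is at least $2m^2$, and the trace form vanishes on it. But the trace form is nondegenerate on the traceless matrices, whose dimension is only $4m^2-1$. This is impossible.

Hence $F'$ is affine. The coefficients of its linear part span at least $m$ dimensions, and they annihilate those of the linear part of $E$, because $F'E=0$. The latter therefore span a graph over the advanced sector:
\[
E=\begin{pmatrix}1+\Gamma Y\\Y\end{pmatrix}=V\begin{pmatrix}1\\Y\end{pmatrix},\qquad
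V=\begin{pmatrix}1&\Gamma\\0&1\end{pmatrix},
\]
with constant $\Gamma$. The condition $FE=1$ gives $FV=(1-ZY,\,Z)$ for some polynomial matrix $Z$. Thus
\be
V^{-1}PV=\begin{pmatrix}1-ZY&Z\\Y-YZY&YZ\end{pmatrix}.
\ee
By the coefficient rule, $\deg YZY=\deg Z+2$, so $Z$ is affine. Comparison with (\ref{P}) yields $Z=\Gamma+X-\Gamma Y\Gamma$, which has degree exactly one. The transpose of $V^{-1}QV$ is the matrix (\ref{DM}) with $b=2Y^T$ and $\bar b=2Z^T$.

This proves Theorem~\ref{T2} and shows that the degree cannot be less than three. Since (\ref{DM}) applies to classes A, C and B/D \cite{IS,MH}, their least degree is three.

\section{Lower bound: no quartic parameterization of the orthogonal and symplectic classes}
\label{S:quartic}

\subsection{From class AI to class AII}
\label{SS:double}

We use the familiar duality between orthogonal and symplectic transposition. In a polynomial parameterization of class AI, replace each field by
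\be
\hat x_j=1_2\otimes y_{j0}+\sum_{a=1}^3\sigma_a\otimes y_{ja},\qquad
y_{j0}^T=\epsilon_jy_{j0},\quad y_{ja}^T=-\epsilon_jy_{ja},
\label{double}
\ee
where $\sigma_a$ are the Pauli matrices. Then $\rho^{-1}\hat x_j^T\rho=\epsilon_j\hat x_j$. As the constraints hold over $R$, the matrix $\hat Q(y)=Q(\hat x)$ satisfies them for the symmetric form $\eta\otimes\rho$. Its linear coefficients $Q_j\otimes1_2$ and $Q_j\otimes\sigma_a$ form a basis of the matrices anticommuting with $\Lambda\otimes1_2$.

So $\hat Q$ is a parameterization of class AII with $m$ doubled and with no increase in degree. It suffices to treat class AII. There a constant change of basis in each sector makes $\eta=1$, and we suppose from now on that $P^T=P$ and $\deg P\le4$.

\subsection{Reduction to a quadratic rotation}

Put $d_i=\deg e_i$, and introduce the Gram matrices $G=E^TE$ and $H=FF^T$. Transposing $FP=F$ gives $F^T=EH$. Together with (\ref{degree}) and (\ref{sum}), this implies
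\be
GH=1,\qquad \deg H_{ij}\le4-d_i-d_j .
\label{H}
\ee
Lemma~\ref{L:affine} gives $1\le d_i\le3$. With $f=e^T$, it also shows that
\be
e^Te \text{ is not constant, for any nonzero affine } e=Pe .
\label{norm}
\ee
If $d_i=3$, then $f_i^T$ is affine and $f_if_i^T=H_{ii}=0$, which contradicts (\ref{norm}).

Suppose next that some $d_i=1$. Divide $G$ and $H$ into blocks labelled 1 and 2 by the value of $d_i$. By (\ref{H}), the block $H_{22}$ is constant. There is then a nonzero polynomial column $a$ such that $G_{11}a$ is constant:
\begin{itemize}
\item If $H_{22}w=0$ for a constant $w\ne0$, take $a=H_{12}w$. From $GH=1$ we get $a\ne0$ and $G_{11}a=0$.
\item If $H_{22}$ is invertible or empty, then $G_{11}(H_{11}-H_{12}H_{22}^{-1}H_{21})=1$. Take any column of the second factor.
\end{itemize}
Write $G_{11}=G^{(0)}+G^{(1)}+G^{(2)}$. Let $r=\deg a$, and let $v\ne0$ be a coefficient of the leading part $a^{(r)}$. The terms of $G_{11}a$ of degrees $r+2$ and $r+1$ give
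\[
G^{(2)}a^{(r)}=0,\qquad G^{(1)}a^{(r)}+G^{(2)}a^{(r-1)}=0 .
\]
The first equation implies $G^{(2)}v=0$, and so $v^TG^{(2)}=0$. Multiplying the second by $v^T$, we find $v^TG^{(1)}v=0$. The affine column $e=\sum_{d_i=1}e_iv_i$ then contradicts (\ref{norm}).

Hence all $d_i=2$, and $H$ and $G$ are constant. Normalize $E$ so that its constant term is the inclusion of the retarded sector. Then $G=H=1$ and $P=EE^T$. Doing the same for $1-P$, we obtain
\be
g=(E,E')=1+g_1+g_2,\qquad g^Tg=gg^T=1,
\label{g}
\ee
where $g_i$ is homogeneous of degree $i$. The lower left block of $g_1$ is $Y$. By (\ref{degree}), $g_2$ annihilates no nonzero constant vector of the retarded sector.

\subsection{Counting the fields}

We now show that a rotation (\ref{g}) cannot carry enough fields. Let $L$ and $L'$ be the subspaces of $\mathbb C^{2m}$ spanned by the columns of the coefficients of $g_2$ and of $g_2^T$, respectively. The quartic terms of (\ref{g}) give $g_2^Tg_2=g_2g_2^T=0$. So both subspaces are isotropic for the form $v^Tv'$.

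The orthogonal complement of $L'$ is $\{v:g_2v=0\}$. It meets the retarded sector trivially, so its dimension is at most $m$. Therefore
\be
\dim L'=m,\qquad (L')^\perp=L',\qquad g_2L'=0 .
\ee
The cubic term of $gg^T=1$ reads $g_1g_2^T=-g_2g_1^T$. By the coefficient rule, every coefficient of $g_1$ maps $L'$ into $L$.

Now set $n=1$. The values $\xi=g_1(x)$ form a linear space of antisymmetric matrices. Its dimension is $m^2$, since the fields correspond bijectively to the $m\times m$ matrices $Y(x)$. Put $I=L\cap L'$ and $k=\dim I$. We bound the same dimension in three steps.
\begin{itemize}
\item The antisymmetric form $v^T\xi v'$ on $L'$ vanishes when $v\in I$, because $\xi v'\in L$. It accounts for at most $(m-k)(m-k-1)/2$ dimensions.
\item Consider the subspace of those $\xi$ for which this form is zero. They map $L'$ into $I$. On $L'$ the invertible matrix $g(tx)$ acts as $1+t\xi$, for every $t$, so $\xi|_I$ is nilpotent. These restrictions form an isotropic space for the trace form, of dimension at most $k^2/2$. The restrictions $\xi|_{L'}$ thus account for at most $k^2/2+k(m-k)$ dimensions.
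\item The matrices $\xi$ with $\xi L'=0$ are antisymmetric forms on $\mathbb C^{2m}/L'$. They account for at most $m(m-1)/2$ dimensions.
\end{itemize}
The sum of the three bounds gives
\be
m^2\le m^2-m+k/2 ,
\ee
which is impossible because $k\le m$. The degree in classes AI and AII is therefore at least five. Together with (\ref{quintic}), this completes the proof of Theorem~\ref{T1}.

\section{Integration measure: the Jacobian in the replica limit}
\label{S:jac}

\subsection{Single and double traces}

Up to normalization, $J_n^2$ is the determinant of the metric $\tr(\delta Q)^2$. Relative to its value at $x=0$, the metric is an operator built from maps $\delta x_j\mapsto u\,\delta x_j\,v$, where $u$ and $v$ are words. The trace of such a map, projected onto symmetric or antisymmetric matrices, is $(\tr u\tr v\pm\tr uv^T)/2$. Expanding the logarithm of the determinant gives
\be
\ln J_n=\sum_{u,v}c_{uv}\tr u\,\tr v+n\tr f+\tr h ,
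\ee
with nonempty words $u,v$ and with $n$-independent $c_{uv}$, $f$ and $h$. The replica limit removes the middle term only. Theorem~\ref{T3} states that the double-trace term cannot vanish.

\subsection{A single-trace Jacobian implies injectivity}

Assume that $Q$ is polynomial and that (\ref{single}) holds. At the point $z=\diag(x,y)$, block-diagonal variations give a block-diagonal $\delta Q$, and off-diagonal variations give an off-diagonal one. The two kinds of variations are thus orthogonal, and
\be
J_{2n}^2(z)=J_n^2(x)\,J_n^2(y)\,K(x,y).
\ee
Here the polynomial $K$ is the normalized determinant of the metric on the off-diagonal variations. Equation~(\ref{single}) gives $\ln K=2n\tr f(x)+2n\tr f(y)$ as a formal series. Consequently,
\be
K(x,y)=\kappa_n(x)\,\kappa_n(y),\qquad \kappa_n(x)=K(x,0),\qquad\kappa_n(0)=1 .
\ee

If $Q(x)=Q(y)$ with $x\ne y$, the variation (\ref{dz}) is nonzero, while $\delta Q=0$ by (\ref{chord}). Hence $K(x,y)=0$. It follows that $Q$ is injective on the set $\kappa_n\ne0$, which is Zariski open and contains the origin.

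In class AI this property passes to the parameterization $\hat Q$ of Sec.~\ref{SS:double}. Take the fields $y_{ja}$ in (\ref{double}) of size one, and choose a complex matrix $W$ with $W^TW=\rho\otimes\rho$. The $4\times4$ matrices $z_j=W(\hat x_j\otimes1_2)W^{-1}$ satisfy $z_j^T=\epsilon_jz_j$ and depend linearly and injectively on $y$. Moreover, $Q(z)=W(\hat Q(y)\otimes1_2)W^{-1}$. Thus $\hat Q$ is injective wherever $\kappa_4(z)\ne0$.

In both classes we have obtained a polynomial map $Q:\mathbb C^{m^2}\to\mathcal M$ to a target of class AII with $n=1$, which is injective on a nonempty Zariski open set $\mathcal U$.

\subsection{The topological obstruction}

Such a map cannot exist. Take $\eta=1$. For each point of $\mathcal M$, the bilinear form is nondegenerate on its $+1$ eigenspace, so that eigenspace has two unit volume elements. A choice of one of them defines a double cover $\widetilde{\mathcal M}\to\mathcal M$.

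This cover is connected. Indeed, the connected group $SO(2m,\mathbb C)$ acts on it and is transitive on $\mathcal M$. The element that reflects one basis vector in each sector exchanges the two points above $\Lambda$.

Since $\mathbb C^{m^2}$ is simply connected, $Q$ lifts to a continuous map $\widetilde Q$ into $\widetilde{\mathcal M}$. By invariance of domain, $Q$ maps $\mathcal U$ homeomorphically onto an open set. By Chevalley's theorem this image is constructible, so it contains a nonempty Zariski open set $\mathcal W$. Then $\widetilde Q\circ(Q|_{\mathcal U})^{-1}$ is a continuous section of the cover over $\mathcal W$, and the preimage of $\mathcal W$ is disconnected.

That preimage, however, is the complement of a proper analytic subset in a connected complex manifold, and is therefore connected. This contradiction proves Theorem~\ref{T3}.

\section{Summary}

For size-independent parameterizations without traces or auxiliary fields, the ten symmetry classes fall into three groups.
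\begin{itemize}
\item In classes A, C and B/D, the DM parameterization is optimal both in the degree of $Q$ and in the order of the action. Every parameterization with a quartic action has the DM form, up to transposition, constant conjugation and an affine substitution of fields.
\item In classes AI and AII, the number of vertices can be made finite, and the least degree of $Q$ is five. The price is a double-trace Jacobian, which survives the replica limit.
\item In the chiral classes and in classes CI and DIII, the number of vertices is infinite, whatever the Jacobian.
\end{itemize}

Two questions about classes AI and AII remain open. Our bounds place the least order of the action between six and eight, and we have not determined it. Also, we have established (\ref{quintic}) as a system of coordinates near $\Lambda$, which is what perturbation theory needs. By Sec.~\ref{S:jac} it is not globally one-to-one for all $n$, and a non-perturbative use would require a suitable integration domain.

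\appendix

\section{Two properties of the free algebra}

Both facts below are standard, and we include the proofs for completeness.

{\em Matrices of all sizes detect polynomials.} Let $p\in R$ be nonzero of degree $d$. Consider the space whose basis is the set of words of length at most $d$. Let $a_j$ add the letter $j$ at the beginning of a word, and let it annihilate words of length $d$. The matrices $x_j=a_j+\epsilon_ja_j^T$ are admissible fields. Apply $p(x)$ to the empty word. The component of length $d$ reproduces the leading part of $p$, so $p(x)\ne0$.

{\em Proof of Lemma~\ref{L:basis}.} This is a form of Cohn's weak algorithm \cite{Cohn}. A monomial in $R^{2m}$ is a basis column multiplied on the right by a word. Order the monomials by length, then by the basis column, and then lexicographically. Right multiplication by a word preserves this order. Hence the set of leading monomials of the right module $PR^{2m}$ is closed under right multiplication by words.

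For each leading monomial that has no proper prefix in this set, choose an element $e_i$ of the module with that leading monomial. The elements $e_iw$, with $w$ a word, have distinct leading monomials, and these exhaust the set. By successive subtraction of leading terms, they form a basis of the module over $\mathbb C$. Thus the $e_i$ are a basis over $R$. Leading monomials cannot cancel, which gives (\ref{degree}).

The columns of $P$ generate the module and involve only finitely many $e_i$, so the basis is finite. Expanding these columns gives $P=EF$. From $PE=E$ we get $E(FE-1)=0$, and hence $FE=1$. Taking constant terms shows that the number of columns of $E$ is the rank of $P(0)$, namely $m$. $\square$

\begin{thebibliography}{99}

\bibitem{Zirnbauer} M.~R.~Zirnbauer, J. Math. Phys. {\bf 37}, 4986 (1996).

\bibitem{EM} F.~Evers and A.~D.~Mirlin, Rev. Mod. Phys. {\bf 80}, 1355 (2008).

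\bibitem{DM} F.~J.~Dyson, Phys. Rev. {\bf 102}, 1217 (1956); S.~V.~Maleev, Zh. Eksp. Teor. Fiz. {\bf 33}, 1010 (1957).

\bibitem{GRS} I.~A.~Gruzberg, N.~Read, and S.~Sachdev, Phys. Rev. B {\bf 56}, 13218 (1997).

\bibitem{IS06} D.~A.~Ivanov and M.~A.~Skvortsov, Nucl. Phys. B {\bf 737}, 304 (2006).

\bibitem{IS} D.~A.~Ivanov and M.~A.~Skvortsov, {\em Dyson--Maleev representation of nonlinear sigma-models}, J. Phys. A {\bf 41}, 215003 (2008); arXiv:0801.2180.

\bibitem{MH} J.~M\"uller-Hill, {\em A proof of the continuous Dyson--Maleev representation}, arXiv:1012.4721.

\bibitem{PCM} {\em Canonical structure of the non-linear $\sigma$-model in a polynomial formulation}, arXiv:hep-th/9602143, and references therein.

\bibitem{Bykov} D.~Bykov, {\em Sigma models as Gross--Neveu models}, arXiv:2106.15598; D.~Bykov and V.~Krivorol, {\em Grassmannian sigma models}, arXiv:2306.04555.

\bibitem{Cohn} P.~M.~Cohn, {\em Free Ideal Rings and Localization in General Rings} (Cambridge University Press, 2006), Chap.~2.

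\bibitem{Pascoe} J.~E.~Pascoe, {\em The inverse function theorem and the resolution of the Jacobian conjecture in free analysis}, arXiv:1303.6011.

\bibitem{HKM} J.~W.~Helton, I.~Klep, and S.~McCullough, {\em Proper analytic free maps}, arXiv:1004.1381.

\end{thebibliography}

\end{document}
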